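\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\conf}{\mathbf{conf}_f}
\newcommand{\rob}{\mathbf{rob}_f}

\title{Probably Approximately Global Robustness\\ from Three Sample Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the probably approximately global
(PAG) robustness theorem of Blohm, Indri, G\"artner, and Malhotra. The theorem
bounds the probability that a prediction is not robust, given that it is
confident, for all robustness and confidence thresholds at once. Its original
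proof treats the numerator of this conditional probability with the
$\epsilon$-net theorem and the denominator with a Chernoff bound. Ours
estimates neither. We observe that the ratio is controlled by three sample
points, and take one union bound over triples. The argument covers arbitrary
data distributions and, for the parameters of the original experiments, needs
fewer than half as many samples.
\end{abstract}

\section{Introduction}

We present an elementary proof that an independently and identically
distributed (iid) sample certifies the global robustness of a classifier, in
the sense of \citet{blohm2025}. Suppose that every sampled point with
prediction confidence at least $\kappa$ has robustness radius at least $\rho$.
Their main result, Theorem~4.4, concludes that a new point of confidence at
least $\kappa$ has radius below $\rho$ with probability less than
$\epsilon/p_{\min}$. A single sample gives this guarantee for all $\rho$ and
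for all $\kappa$ up to roughly the empirical $(1-p_{\min})$-quantile of the
confidence.

The original proof writes the conditional probability as a fraction and has two
parts:
\begin{itemize}
\item The \emph{numerator} is less than $\epsilon$ because the sample is an
$\epsilon$-net for quadrants. This takes a VC-dimension bound, a second sample,
a Chernoff bound, a random partition, and the Sauer--Shelah lemma.
\item The \emph{denominator} is at least $p_{\min}$ because an order statistic
lies below a population quantile. This takes another Chernoff bound.
\end{itemize}

Our proof replaces both parts by one fact. For fixed sets $G$ and $H$, if $m$
sample points fall in $H$, then they all fall in $G$ with probability exactly
$\Pr(G\mid H)^m$. To cover all thresholds, it is enough to apply this fact to
sets spanned by three sample points: the least robust point of confidence at
least $\kappa$, and the two points whose confidences enclose $\kappa$. No
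concentration inequality, VC theory, or other external result is needed.

Section~\ref{sec:related} reviews the work on which we draw, and
Section~\ref{sec:prelim} fixes notation. The complete proof is in
Section~\ref{sec:pag}. Section~\ref{sec:lower} records two by-products, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\citet{athavale2024} formally verify the global robustness of confident
predictions. \citet{blohm2025} relax this property to a probabilistic one and
certify it with $\epsilon$-nets \citep{haussler1987}. The theorem that we
reprove, its notation, and the reduction to a two-dimensional quality space are
theirs. We know of no earlier proof that avoids the two separate estimates
above.

A union bound over the few sample indices that determine a hypothesis is the
\emph{sample compression} argument of \citet{littlestone1986} and
\citet{floyd1995}. Enclosing points in the tightest axis-parallel box is equally
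classical \citep{blumer1989}. The usual compression bound could replace the
$\epsilon$-net theorem for the numerator, but it would leave the quantile
estimate in place. Our contribution is to compress the conditioning event too,
which removes that estimate altogether.

Treating confident points as a sample from the conditional distribution is
standard in \emph{selective classification} \citep{geifman2017}. Closest to our
use of this idea is \citet[Proposition~1]{balaji2026}, who conditions on an
order statistic and tests the points strictly above it. That result concerns one
fixed error event, continuous scores, and thresholds at sample values, whereas
here both thresholds range over $\mathbb R$ and ties are allowed.
\citet{balsubramani2019} prove uniform convergence of empirical conditional
probabilities for VC classes, with an error that depends on the number of sample
points in the conditioning set. Their error decays as the inverse square root of
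this number, while the PAG theorem calls for the inverse first power.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting and the parameter choices of \citet{blohm2025}.

\subsection{Basic Notation}

Fix a distribution $\mathcal D$ on an input space $\mathcal X$ and a classifier
$f:\mathcal X\to\mathbb R^n$. We write $X\sim\mathcal D$ for a new point,
$N=(X_1,\dots,X_s)$ for an iid sample from $\mathcal D$, and
$[s]=\{1,\dots,s\}$. Probabilities involving $X$ are taken with $N$ held fixed.

\subsection{Robustness}

A local robustness oracle reports a radius $\rob(\mathbf x)$, and the classifier
reports a confidence $\conf(\mathbf x)$. We use only that these are measurable
real functions. The map $q(\mathbf x)=(\rob(\mathbf x),\conf(\mathbf x))$ takes
values in the \emph{quality space} $\mathbb R^2$, where the counterexamples for
thresholds $(\rho,\kappa)$ form the quadrant
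\[
R(\rho,\kappa)=(-\infty,\rho)\times[\kappa,\infty).
\]
Let $\mu$ be the law of $q(X)$, let $(r_j,c_j)=q(X_j)$, and let
\[
k(\kappa)=\lvert\{j\in[s]:c_j\ge\kappa\}\rvert
\]
count the confident sample points.

\subsection{Sample Size and Confidence Threshold}

The sample size $s(\epsilon,\delta/2,2)$ is the least positive integer $s_0$ with
\begin{equation}\label{eq:size}
s_0\ge\frac{2}{\ln(2)\,\epsilon}
\Big(\ln\frac2\delta+2\ln(2s_0)-\ln\big(1-e^{-s_0\epsilon/8}\big)\Big).
\end{equation}
The index $i(s,1-p_{\min},\delta/2)$ is the largest integer $i$ with
\begin{equation}\label{eq:index}
i<s(1-p_{\min})-\sqrt{2s(1-p_{\min})\ln(2/\delta)}.
\end{equation}
Finally, $N_{(1)}\le\dots\le N_{(s)}$ are the confidences $c_1,\dots,c_s$ in
increasing order.\footnote{Lemma~4.3 of \citet{blohm2025} calls $N_{(i)}$ the
$i$th-largest element, but its proof and its application count from below, as
we do.}

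\section{PAG Robustness}\label{sec:pag}

In this section, we attach two regions to every triple of sample indices. We
show that, with high probability, no triple gives a false impression of the
relative mass of its regions. The theorem follows by choosing a suitable triple
for each pair of thresholds.

\subsection{Triples in the Quality Space}

Put $c_0=-\infty$. A \emph{triple} $(a,b,t)$ consists of indices $a,b\in[s]$,
possibly equal, and an index $t\in\{0,\dots,s\}\setminus\{a,b\}$. There are at
most $s^3$ triples. Each one determines
\[
G=[r_a,\infty)\times[c_b,\infty),\qquad
H=\mathbb R\times(c_t,\infty),\qquad
J=\{j\in[s]\setminus\{a,b,t\}:q(X_j)\in H\},
\]
and the number $\theta=\mu(G\mid H)$, which we set to $0$ if $\mu(H)=0$.

\begin{definition}[Misleading triple]
Given $0<\delta<1$, a triple is \emph{misleading} if $J$ is nonempty,
$q(X_j)\in G$ for all $j\in J$, and yet $\theta^{|J|}\le\delta/s^3$.
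\end{definition}

\begin{lemma}\label{lem:triples}
With probability at least $1-\delta$, no triple is misleading.
\end{lemma}

\begin{proof}
Fix a triple and condition on $X_a$, $X_b$ and, if $t\ne0$, on $X_t$. This fixes
$G$, $H$ and $\theta$, and the other points remain iid. Next, condition on $J$,
which only reveals whether each of the other points lies in $H$. The points
$q(X_j)$ with $j\in J$ are now independent with law $\mu(\,\cdot\mid H)$, so they
all lie in $G$ with probability $\theta^{|J|}$. The triple can be misleading only
if this probability is at most $\delta/s^3$. Averaging over the conditioning, it
is misleading with probability at most $\delta/s^3$. A union bound over the
triples completes the proof.
\end{proof}

\subsection{Bounding the Conditional Probability}

The rest of the argument is deterministic. Figure~\ref{fig:triple} shows the
triple that we choose for given thresholds.

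\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\fill[black!7] (0,1) rectangle (6,3.8);
\fill[black!22] (2.4,2.1) rectangle (6,3.8);
\draw (0,1)--(6,1);
\draw (2.4,3.8)--(2.4,2.1)--(6,2.1);
\draw[dashed] (0,1.6) node[left]{$\kappa$}--(6,1.6);
\draw[dashed] (1.7,0) node[below]{$\rho$}--(1.7,3.8);
\draw[->] (0,0)--(6.3,0) node[right]{robustness};
\draw[->] (0,0)--(0,4.1) node[above]{confidence};
\foreach \x/\y in {2.4/3.0,3.8/2.1,0.9/1.0,3.1/2.6,4.3/3.3,5.0/2.5,2.7/0.6,4.3/0.4}
  \fill (\x,\y) circle (1.8pt);
\node[left] at (2.4,3.0) {$a$};
\node[above] at (3.8,2.1) {$b$};
\node[below] at (0.9,1.0) {$t$};
\node at (0.85,2.7) {$R(\rho,\kappa)$};
\node at (5.6,3.45) {$G$};
\node at (5.6,1.28) {$H$};
\end{tikzpicture}
\caption{The quadrant $G$ lies inside the region of robust and confident points,
and the half-plane $H$ contains the region of confident points. Both contain the
same sample points.}
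\label{fig:triple}
\end{figure}

\begin{proposition}\label{prop:count}
Let $0<\delta<1$. With probability at least $1-\delta$, the following holds for
all $\rho,\kappa\in\mathbb R$. If $k(\kappa)\ge3$ and
$q(N)\cap R(\rho,\kappa)=\emptyset$, then $\Pr(\conf(X)\ge\kappa)>0$ and
\begin{equation}\label{eq:count}
\Pr\big(\rob(X)<\rho\mid\conf(X)\ge\kappa\big)<\frac{\ln(s^3/\delta)}{k(\kappa)-2}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:triples}, we may assume that no triple is misleading. Given
$\rho$ and $\kappa$ as in the statement, let $S=\{j\in[s]:c_j\ge\kappa\}$.
Breaking ties arbitrarily, choose
\[
a\in S\text{ minimizing }r_a,\qquad
b\in S\text{ minimizing }c_b,\qquad
t\in\{0,\dots,s\}\setminus S\text{ maximizing }c_t.
\]
Then $J=S\setminus\{a,b\}$, so $|J|\ge k(\kappa)-2\ge1$, and $q(X_j)\in G$ for
all $j\in J$. As the triple is not misleading,
\begin{equation}\label{eq:theta}
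\theta^{k(\kappa)-2}\ge\theta^{|J|}>\delta/s^3.
\end{equation}
In particular, $\mu(G)>0$. The absence of counterexamples gives $\rho\le r_a$,
and by construction $c_t<\kappa\le c_b$. Hence
\[
G\ \subseteq\ [\rho,\infty)\times[\kappa,\infty)\ \subseteq\
\mathbb R\times[\kappa,\infty)\ \subseteq\ H.
\]
It follows that $\Pr(\conf(X)\ge\kappa)>0$ and, using \eqref{eq:theta} in the
last step,
\[
\Pr\big(\rob(X)<\rho\mid\conf(X)\ge\kappa\big)
\le1-\frac{\mu(G)}{\mu(H)}=1-\theta\le\ln\frac1\theta
<\frac{\ln(s^3/\delta)}{k(\kappa)-2}.\qedhere
\]
\end{proof}

\subsection{PAG Robustness}

It remains to insert the prescribed sample size and index.

\begin{theorem}[PAG robustness; \citealp{blohm2025}]\label{thm:pag}
Let $\mathcal D$, $f$ and $\rob$ be arbitrary, and let
$0<\epsilon,p_{\min},\delta<\frac12$. Draw an iid sample $N$ of size
$s\ge s(\epsilon,\delta/2,2)$ from $\mathcal D$, and put
$i=i(s,1-p_{\min},\delta/2)$. With probability at least $1-\delta$,
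simultaneously for all $\rho$ and all $\kappa\le N_{(i)}$,
\[
q(N)\cap R(\rho,\kappa)=\emptyset\quad\Longrightarrow\quad
\Pr\big(\rob(X)<\rho\mid\conf(X)\ge\kappa\big)<\frac{\epsilon}{p_{\min}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:size}, $s_0\epsilon\ge2\ln(8s_0^2/\delta)$. Thus $s_0\ge3$ and
$s_0\epsilon\ge\ln(s_0^3/\delta)$. Since $\ln(x^3/\delta)/x$ decreases for
$x\ge3$, and $s\ge s_0$, we get
\[
\ln(s^3/\delta)\le s\epsilon.
\]
The square root in \eqref{eq:index} exceeds $\sqrt{s\ln4}>1$. Therefore every
$\kappa\le N_{(i)}$ satisfies
\[
k(\kappa)-2\ge(s-i+1)-2>s\,p_{\min}.
\]
So $k(\kappa)\ge3$, and Proposition~\ref{prop:count} shows that the conditional
probability is less than $s\epsilon/(s\,p_{\min})=\epsilon/p_{\min}$.
\end{proof}

The proof needs no separate treatment of atoms in the distribution of the
confidence, such as those produced by a saturated softmax. The original quantile
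lemma \citep[Lemma~4.3]{blohm2025} assumes in its proof that the distribution
function attains a prescribed value, and needs a small adjustment in that case.

\section{Robustness Lower-Bounds}\label{sec:lower}

Proposition~\ref{prop:count} says somewhat more than Theorem~\ref{thm:pag}.
\citet{blohm2025} assign to a confidence $\kappa\le N_{(i)}$ the radius
$M(\kappa)=\min\{r_j:c_j\ge\kappa\}$, and leave $M$ undefined for larger
$\kappa$. The sample never meets $R(M(\kappa),\kappa)$. Hence, with probability
at least $1-\delta$, the same formula gives
\[
\Pr\big(\rob(X)<M(\kappa)\mid\conf(X)\ge\kappa\big)
<\frac{\ln(s^3/\delta)}{k(\kappa)-2}
\qquad\text{whenever }k(\kappa)\ge3.
\]
The guarantee thus extends past $N_{(i)}$, and $p_{\min}$ need not be chosen
before sampling.

Moreover, the proof of Theorem~\ref{thm:pag} uses the sample size only through
the inequality $s\epsilon\ge\ln(s^3/\delta)$. For $\delta=0.01$ and
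$\epsilon=10^{-4}$, it holds at $s=436\,000$, where the experiments of
\citet{blohm2025} use $989\,534$ points. For $\delta=0.01$ and
$\epsilon=2.5\cdot10^{-3}$, it holds at $s=13\,300$, where they use $31\,635$.

\section{Conclusion}\label{sec:conclusion}

We proved the PAG robustness theorem, with its original constants and
quantifiers, from one exact conditional probability and one union bound. The
simplification comes from bounding the ratio directly. As a consequence, the
argument does not produce the separate numerator and denominator bounds, which
\citet{blohm2025} reuse in further results such as their guarantee under
distribution shift. For the main theorem, neither bound is needed.

\end{document}
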